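# A Short Proof that Variational Bayesian Blind Deconvolution Minimizes a Coupled MAP Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind deconvolution asks for a sharp image and a blur kernel when only their noisy convolution is observed. Wipf and Zhang (2013) showed that the standard variational Bayesian (VB) algorithm for this task is a coordinate descent method for a MAP-like cost whose penalty couples the image, the kernel, and the noise level. Their proof builds separate concave-conjugate bounds for the latent variances and for the kernel, and then matches the two. We show that one cancellation is enough. Adding an explicit non-negative gap to the cost removes its coupling term, after which every update of the algorithm can be read off as an exact block minimization. The argument needs only $\log t\le t-1$ and the vanishing of a derivative at a minimum. It covers all priors and boundary effects allowed by the original theorem. A second short calculation shows that, up to an explicit constant, the coupled cost is twice the VB free energy minimized over everything except the image mean and the kernel.

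**Keywords:** blind deconvolution, variational Bayes, sparse priors, majorization-minimization

## 1. Introduction

In blind deconvolution we observe
$$
\mathbf y=\mathbf k*\mathbf x+\mathbf n, \tag{1}
$$
where the sharp image $\mathbf x$ (usually in the gradient domain) and the kernel $\mathbf k$ are both unknown, and $\mathbf n$ is Gaussian noise with covariance $\lambda\mathbf I$. Many pairs fit the data, so a prior is needed to choose among them. MAP methods maximize the resulting posterior over both unknowns. VB methods approximately integrate out the image (Miskin and MacKay, 2000; Fergus et al., 2006; Levin et al., 2011; Babacan et al., 2012).

The main result of Wipf and Zhang (2013, Theorem 1) is that the second strategy can be recast as the first, with an unusual penalty. The rest of their analysis studies that penalty. Our purpose is to give a simpler proof of the recasting.

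Section 2 recalls the algorithm and the cost. Section 3 states the equivalence, illustrates it on one pixel, and evaluates the free energy. Section 4 compares the argument with earlier work, and Section 5 concludes. The proofs are in Appendix A.

## 2. VB versus Its MAP Reformulation

The image prior is a product of Gaussian scale mixtures,
$$
p(x_i)=e^{-g(x_i)/2}=\int\mathcal N(x_i;0,\tau)\,\nu(d\tau). \tag{2}
$$
Here $\nu$ is a nonzero measure on $(0,\infty)$ for which the integral is finite when $x_i\ne0$. This includes the improper Jeffreys prior $1/|x_i|$. VB minimizes a free energy over the kernel and over fully factorized distributions of the pixels and their latent variances.

Algorithm 1 lists the resulting updates. We write $\mathbf H$ for the convolution matrix of $\mathbf k$, $a_i(\mathbf k)$ for the squared norm of its $i$-th column, and $\mathcal K$ for the set of admissible kernels.

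> **Algorithm 1: VB blind deblurring** (Wipf and Zhang, 2013, after Levin et al., 2011)
>
> Start from $\mathbf k\in\mathcal K$, $\lambda>0$, means $\mathbf x$, and variances $\mathbf z>0$. Repeat:
>
> 1. $\gamma_i\leftarrow 2\sigma_i/g'(\sigma_i)$ for all $i$, where $\sigma_i=\sqrt{x_i^2+z_i}$.
> 2. $z_i\leftarrow 1/A_{ii}$ for all $i$, where $\mathbf A=\mathbf H^T\mathbf H/\lambda+\mathrm{diag}[\boldsymbol\gamma]^{-1}$.
> 3. $\mathbf x\leftarrow\mathbf A^{-1}\mathbf H^T\mathbf y/\lambda$.
> 4. $\mathbf k\leftarrow\arg\min_{\mathbf k\in\mathcal K}\ \|\mathbf y-\mathbf k*\mathbf x\|_2^2+\sum_i z_i\,a_i(\mathbf k)$.
> 5. Reduce $\lambda$ if the noise schedule calls for it.

Our $x_i$, $z_i$, $1/\gamma_i$, and $a_i$ are Wipf and Zhang's $\mu_i$, $C_{ii}$, $\omega_i$, and $\|\bar{\mathbf k}\|_2^2$. Line 4 is their kernel update with boundary effects retained.

Their theorem concerns a function $f$ that represents the prior as a maximum of scaled Gaussians (their equation (10)). In logarithmic form,
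$$
g(\sigma)=\min_{\gamma>0}\left[\frac{\sigma^2}{\gamma}+\log(2\pi\gamma)+f(\gamma)\right],\qquad\sigma>0. \tag{3}
$$
Given such an $f$, they show that Algorithm 1 amounts to coordinate descent, over $\mathbf x$, $\mathbf k$, and the latent $\boldsymbol\gamma$, on
$$
\mathcal L(\mathbf x,\mathbf k)=\frac1\lambda\|\mathbf y-\mathbf k*\mathbf x\|_2^2+\sum_i\big[g_{\rm VB}(x_i,\lambda/a_i)+\log a_i\big], \tag{4}
$$
where
$$
g_{\rm VB}(x,\rho)=\inf_{\gamma>0}\left[\frac{x^2}{\gamma}+\log(\rho+\gamma)+f(\gamma)\right].
$$
They write this infimum as a minimum over $\gamma\ge0$, the endpoint being a limiting case. As their proof specifies, descent is meant in the majorization-minimization sense: the updates minimize an upper bound that touches the cost.

## 3. Analysis of the VB Updates

### 3.1 Notation and Definitions

Let $\mathbf x\in\mathbb R^m$ and $\mathbf y\in\mathbb R^n$. The set $\mathcal K$ may be the non-negative orthant, the simplex, or any other nonempty closed convex set. Each row of $\mathbf H$ contains every kernel entry once, so $\sum_i a_i=n\|\mathbf k\|_2^2$. The objective in line 4 is therefore a positive definite quadratic, with a unique minimizer on $\mathcal K$.

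Theorem 1 uses only two facts about the prior: that (3) holds, and that $g$ is differentiable on $(0,\infty)$. Both are hypotheses of the original theorem, and neither restricts (2). Indeed, $s\mapsto g(\sqrt s)$ is smooth with positive derivative, and it is concave by Hölder's inequality. It is thus the minimum of its tangent lines, which gives (3) (Palmer et al., 2006). We allow $f=+\infty$ and let each $\gamma_i$ range over the positive values at which $f$ is finite.

With the latent variables displayed, the cost is
$$
\mathcal L(\mathbf x,\mathbf k,\boldsymbol\gamma)=\frac1\lambda\|\mathbf y-\mathbf H\mathbf x\|_2^2+\sum_i\left[\frac{x_i^2}{\gamma_i}+\log(\lambda+a_i\gamma_i)+f(\gamma_i)\right], \tag{5}
$$
and (4) is its infimum over $\boldsymbol\gamma$. This also gives (4) a meaning when $a_i=0$ at a boundary pixel.

**Definition 1.** Let $d(t)=t-1-\log t$ for $t>0$, so that $d\ge0$ with equality only at $t=1$. For $\mathbf z>0$, the *augmented cost* is
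$$
\mathcal J(\mathbf x,\mathbf k,\boldsymbol\gamma,\mathbf z)=\mathcal L(\mathbf x,\mathbf k,\boldsymbol\gamma)+\sum_i d(z_iA_{ii}),\qquad A_{ii}=\frac{a_i}{\lambda}+\frac1{\gamma_i}. \tag{6}
$$

### 3.2 Connecting the Updates with the Coupled Cost

We can now state Wipf and Zhang's theorem with its meaning spelled out.

**Theorem 1.** *At each noise level $\lambda>0$, Algorithm 1 is coordinate descent minimization of (4) over $\mathbf x$, $\mathbf k$, and $\boldsymbol\gamma$, in the following sense.*

1. *$\mathcal L(\mathbf x,\mathbf k,\boldsymbol\gamma)=\min_{\mathbf z>0}\mathcal J$, and hence $\mathcal L(\mathbf x,\mathbf k)=\inf_{\boldsymbol\gamma,\mathbf z}\mathcal J$.*
2. *Each of lines 1–4 replaces its block of variables by the unique minimizer of $\mathcal J$ over that block.*
3. *In whatever order lines 1–4 are executed, $\mathcal L(\mathbf x,\mathbf k,\boldsymbol\gamma)$ never exceeds its value at an earlier execution of line 2. In particular, the cycle $2,3,4,1$ does not increase it.*

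By part 2, the VB iteration and coordinate descent on $\mathcal J$ generate the same sequence from the same starting point. Line 5 only changes which $\lambda$ is in force. Since line 1 does not involve $\lambda$, every cycle $2,3,4,1$ can be regarded as running at a single noise level.

The idea of the proof is as follows. The only term of (5) containing both $\mathbf k$ and $\gamma_i$ is $\log(\lambda+a_i\gamma_i)$, and the logarithm inside $d$ cancels it. We read off the $\mathbf x$ and $\mathbf z$ updates before cancelling, and the $\mathbf k$ and $\boldsymbol\gamma$ updates afterwards.

### 3.3 Illustrative Example using One Pixel

One might hope that each line minimizes (5) itself, or at least never increases it. Both statements are false, so the majorization-minimization reading cannot be dropped.

Take $m=n=1$, $y=\lambda=1$, $\mathcal K=[0,\infty)$, and $f=0$ (the Jeffreys prior). Line 1 becomes $\gamma\leftarrow x^2+z$. Starting from $x=0$ and $z=k=1$, lines 1 and 2 give $\gamma=1$ and $z=1/2$. The iteration continues as follows.

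| After line | $x$ | $k$ | $\gamma$ | $\mathcal L(x,k,\gamma)$ | $\mathcal J$ |
|---|---|---|---|---|---|
| 3 | 1/2 | 1 | 1 | 1.193 | 1.193 |
| 4 | 1/2 | 2/3 | 1 | 1.062 | 1.110 |
| 1 | 1/2 | 2/3 | 3/4 | 1.065 | 1.072 |

The last step raises $\mathcal L$ by exactly $\frac1{12}-\log\frac{13}{12}>0$, because it uses a $z$ computed from the previous kernel. Still, $\mathcal J$ falls at every step and $\mathcal L$ falls over the cycle. If line 2 were repeated before each other line, part 3 would make every step a descent step for $\mathcal L$.

### 3.4 Evaluating the Free Energy

Theorem 1 identifies two iterations, which is what the original proof sets out to do. The two optimization problems can also be identified directly. This is not needed for Theorem 1, but it explains where $\mathcal J$ comes from.

Write $\mathbf u$ and $\boldsymbol\tau$ for the random image and its random latent variances. The free energy is
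$$
F[q,\mathbf k]=\mathrm E_q\log\frac{q(\mathbf u,\boldsymbol\tau)}{p(\mathbf u,\boldsymbol\tau,\mathbf y|\mathbf k)},\qquad
p(\mathbf u,\boldsymbol\tau,\mathbf y|\mathbf k)=\mathcal N(\mathbf y;\mathbf H\mathbf u,\lambda\mathbf I)\prod_i\mathcal N(u_i;0,\tau_i).
$$
Densities are taken with respect to $\prod_i du_i\,\nu(d\tau_i)$. Let $\mathcal Q$ be the set of densities $\prod_i q(u_i)q(\tau_i)$ whose sufficient statistics $\mathrm E[u_i^2]$ and $\mathrm E[1/\tau_i]$ are finite.

**Theorem 2.** *For every $\mathbf x$, $\mathbf k$, and $\lambda>0$,*
$$
\inf_{q\in\mathcal Q:\ \mathrm E_q[\mathbf u]=\mathbf x}2F[q,\mathbf k]\;=\;\mathcal L(\mathbf x,\mathbf k)+n\log2\pi+(n-m)\log\lambda. \tag{7}
$$

Thus, once the remaining variables are optimized, the free energy and the coupled cost rank all kernels identically. It also follows that (4) depends only on the prior, and not on which $f$ represents it in (3). When $m\neq n$ the constant in (7) depends on $\lambda$, so it must be retained if different noise levels are compared.

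## 4. Relationship to Earlier Analyses

The closest work is the proof in Appendix A of Wipf and Zhang (2013); we refer to the arXiv version. It bounds $\log A_{ii}$ twice. One concave conjugate, in the variable $1/\gamma_i$, introduces auxiliary variables $\mathbf z$. A second, in the variable $a_i$, introduces auxiliary variables $\mathbf v$. The $\boldsymbol\gamma$ update is imported from Palmer et al. (2006), the two bounds are matched through $\mathbf v=\mathbf z/\lambda$, and the pieces are assembled into a function of five blocks.

That assembly is delicate. The kernel bound is tight only if $\mathbf z$ is recomputed after $\boldsymbol\gamma$ changes, whereas Algorithm 1 feeds the same $\mathbf z$ to both updates. Also, the five-block function as displayed contains both bounds, and so counts $\log A_{ii}$ twice. Definition 1 avoids the assembly altogether, because its one explicit gap is valid for $\mathbf k$ and $\boldsymbol\gamma$ jointly.

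We know of no other proof of the general theorem. Zhang and Wipf (2013) reach the same penalty for $f=0$ and non-uniform blur by bounding a determinant by its diagonal, and then apply majorization-minimization. Krishnan et al. (2013) quote the form of the VB updates from the earlier papers.

Our ingredients are not new.

- Viewing an EM-type method as coordinate descent on a cost plus a divergence is due to Neal and Hinton (1998). Here $d(z_iA_{ii})$ is twice the KL divergence of $\mathcal N(0,z_i)$ from $\mathcal N(0,1/A_{ii})$.
- The expanded form (8) of $\mathcal J$ below is a diagonal Gaussian free energy of the kind used by Levin et al. (2011) and Babacan et al. (2012).
- The agreement between the mixture form (2) and the envelope form (3) under variational inference, which underlies Theorem 2, goes back to Palmer et al. (2006).
- Kim et al. (2022) obtain a penalized regression by optimizing a variational bound at a fixed mean, as we do in Theorem 2. They do not factorize a coefficient from its latent variance, so their penalty differs from (4).

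## 5. Conclusion

The equivalence between VB and a coupled MAP cost rests on one cancellation. In summary:

- Adding $\sum_i d(z_iA_{ii})$ to the cost turns all four VB updates into exact block minimizations of one function, with no conjugate functions and no variables beyond those the algorithm already stores.
- Descent of the coupled cost holds over each cycle, although it can fail on a single line.
- Up to a factor of two and a known constant, the coupled cost is the free energy minimized at a fixed image mean.

## Appendix A: Proofs

### Proof of Theorem 1

We have
$$
z_iA_{ii}=\frac{z_ia_i}{\lambda}+\frac{z_i}{\gamma_i}=\frac{z_i(\lambda+a_i\gamma_i)}{\lambda\gamma_i}.
$$
Use the first expression in the linear term of $d$ and the second in its logarithm. Then $\log(\lambda+a_i\gamma_i)$ cancels from (6), leaving
$$
\mathcal J=\frac1\lambda\Big[\|\mathbf y-\mathbf H\mathbf x\|_2^2+\sum_i z_ia_i\Big]
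+\sum_i\Big[\frac{\sigma_i^2}{\gamma_i}+\log\gamma_i+f(\gamma_i)\Big]
+\sum_i\Big[\log\frac{\lambda}{z_i}-1\Big], \tag{8}
$$
where $\sigma_i^2=x_i^2+z_i>0$. We take the four blocks in turn.

- In (6), $\mathbf z$ occurs only in the non-negative terms $d(z_iA_{ii})$, which vanish exactly when $z_i=1/A_{ii}$. This is line 2, and it proves part 1.
- In (6), $\mathbf x$ occurs only in $\|\mathbf y-\mathbf H\mathbf x\|_2^2/\lambda+\sum_i x_i^2/\gamma_i$. This quadratic has Hessian $2\mathbf A\succ0$ and minimizer $\mathbf A^{-1}\mathbf H^T\mathbf y/\lambda$, which is line 3.
- In (8), $\mathbf k$ occurs only in the first bracket, which is the objective of line 4.
- In (8), $\gamma_i$ occurs only in the second bracket, which has a minimizer by (3). For any minimizer $\gamma$, (3) says that $s\mapsto s^2/\gamma+\log(2\pi\gamma)+f(\gamma)-g(s)$ is non-negative on $(0,\infty)$ and zero at $s=\sigma_i$. Its derivative vanishes there, so $\gamma=2\sigma_i/g'(\sigma_i)$, which is line 1.

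This proves part 2, so $\mathcal J$ never increases. Since $\mathcal L\le\mathcal J$ always, with equality just after line 2, part 3 follows. $\blacksquare$

*Remark.* For a finite mixture with weights $w_j$ and variances $\tau_j$, differentiating (2) gives $g'(\sigma)/2\sigma=\sum_jw_j\tau_j^{-1}\mathcal N(\sigma;0,\tau_j)/p(\sigma)$. Line 1 is then the update of Levin et al. (2011), as Wipf and Zhang also observe.

### Proof of Theorem 2

For $\mathbf z>0$ and $\sigma_i=\sqrt{x_i^2+z_i}$, define
$$
q_{\mathbf x,\mathbf z}(\mathbf u,\boldsymbol\tau)=\prod_i\mathcal N(u_i;x_i,z_i)\,\frac{\mathcal N(\sigma_i;0,\tau_i)}{p(\sigma_i)}.
$$
This is a probability density by (2). It lies in $\mathcal Q$, because $\tau^{-1}\mathcal N(\sigma_i;0,\tau)$ is at most a constant times the $\nu$-integrable function $\mathcal N(\sigma_i/2;0,\tau)$. Writing out the Gaussian densities gives
$$
2\log\frac{q_{\mathbf x,\mathbf z}(\mathbf u,\boldsymbol\tau)}{p(\mathbf u,\boldsymbol\tau,\mathbf y|\mathbf k)}
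=n\log(2\pi\lambda)+\frac{\|\mathbf y-\mathbf H\mathbf u\|_2^2}{\lambda}
+\sum_i\left[g(\sigma_i)+\frac{u_i^2-\sigma_i^2}{\tau_i}-\log(2\pi z_i)-\frac{(u_i-x_i)^2}{z_i}\right]. \tag{9}
$$

Now let $q\in\mathcal Q$ have image means $\mathbf x$ and variances $\mathbf z$. The variances are positive because $q$ is a density. Every term of (9) is $q$-integrable, and independence gives
$$
\mathrm E_q\|\mathbf y-\mathbf H\mathbf u\|_2^2=\|\mathbf y-\mathbf H\mathbf x\|_2^2+\sum_iz_ia_i,
\qquad
\mathrm E_q\frac{u_i^2-\sigma_i^2}{\tau_i}=0.
$$
Averaging (9) under $q$ therefore yields
$$
2F[q,\mathbf k]-2\,\mathrm{KL}(q\,\|\,q_{\mathbf x,\mathbf z})
=n\log(2\pi\lambda)+\frac1\lambda\Big[\|\mathbf y-\mathbf H\mathbf x\|_2^2+\sum_iz_ia_i\Big]+\sum_i\big[g(\sigma_i)-\log(2\pi z_i)-1\big].
$$
By (3) and (8), the right side equals $\min_{\boldsymbol\gamma}\mathcal J+n\log2\pi+(n-m)\log\lambda$. The divergence is non-negative and vanishes at $q=q_{\mathbf x,\mathbf z}$. Taking the infimum over $\mathbf z$ and applying part 1 of Theorem 1 gives (7). $\blacksquare$
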